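# Generic existence and uniqueness of equilibrium in multi-player stopping games with disjoint territories and a deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player non-zero-sum Dynkin games with a finite horizon, in which each player may stop only in her own territory. The territories are disjoint closed sets. The state process is either a smooth uniformly elliptic diffusion in $\mathbb R^d$, with compact territories, or a spider Brownian motion, with one territory on each open ray. The stopper's payoff is continuous and the other payoffs are $C^{1,2}$, subject to polynomial growth conditions. No ordering of the payoffs is assumed.

We add to each stopper's payoff an arbitrarily small smooth Gaussian function, which is known to all the players. Almost surely, the resulting game has a subgame-perfect Nash equilibrium (SPNE) in first entry times of closed sets. Apart from possible indifference at the first instant of a subgame, it is the only SPNE among all randomised, history-dependent strategies. From any starting point outside the territories, every subgame-perfect $\varepsilon$-equilibrium has payoffs within $O(\sqrt\varepsilon)$ of the equilibrium payoffs. We apply the result to the spider game of Hobson and Liu with a deadline.

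## 1 Introduction

A finite game of perfect information with generic payoffs has exactly one subgame-perfect Nash equilibrium (SPNE). It is pure, and it is found by backward induction (Kuhn [19]). This paper proves a theorem of the same kind for stopping games in continuous time, with any number of players and in any dimension.

Our starting point is the game of Hobson and Liu [15]. A spider Brownian motion moves on $N$ rays, and each player may stop only on her own ray. For scale-invariant payoffs on an infinite horizon, they give sufficient conditions for an SPNE with square-root boundaries. They also find two-player examples with no such equilibrium, and examples with several. Away from the vertex at most one player can act at a time, so the game resembles one of perfect information. We ask how much follows from this feature alone.

We therefore give the players disjoint closed territories, impose a deadline, and drop the scaling. The process is a spider Brownian motion or a smooth uniformly elliptic diffusion, and in the latter case the territories are compact. The payoffs are subject only to regularity and growth conditions.

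Our main result is Theorem 2.11. For every such game, a small smooth Gaussian perturbation of the stoppers' payoffs almost surely produces a game with a pure Markov SPNE. This is the only SPNE, except that a player may be indifferent at the first instant of a subgame. Uniqueness holds even if the players may randomise, remember the past and observe public signals. The perturbation is fixed before play and is common knowledge. Its role is to give a meaning to "almost every payoff", in the spirit of Hunt et al. [16]. Under a mild condition on the territories, the equilibrium payoffs are also the limits of those obtained by backward induction on fine time grids.

In a finite game it suffices to rule out ties. In continuous time it does not: Section 2.5 gives a game with smooth payoffs and two equilibria, in each of which all preferences before the deadline are strict. The obstruction is the one that allows a differential equation with a non-Lipschitz coefficient to have two solutions. We need best responses to be Lipschitz at the equilibrium, and the equilibrium itself moves when the payoffs are perturbed.

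The proof has three steps. First, we start from $N$ single-player stopping problems with rewards $f=(f_1,\dots,f_N)$, and write down payoffs $f+Af$ for which their solutions form an SPNE. Second, for almost every $f$ the loss from a suboptimal stopping time grows at least quadratically with its distance from the optimal one, and this forces uniqueness in the game. Third, $Af$ at a given time depends only on $f$ from that time onwards, and it is very smooth because the territories are separated. Girsanov's theorem, applied backwards from the deadline, then turns "almost every $f$" into "almost every $f+Af$".

Each step has antecedents. Parametrising the graph of equilibria by a copy of the payoff space is an idea of Kohlberg and Mertens [18]. One-parameter families are a standard source of generic properties of obstacle problems; see Figalli et al. [11]. The third step is modelled on regularisation of differential equations by noise, as in Zvonkin [23] and Davie [5].

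Stopping games were introduced by Dynkin [8], in a zero-sum form in which only one player may stop at each stage. Bensoussan and Friedman [1] related non-zero-sum games to quasi-variational inequalities. Under order conditions on the payoffs, Hamadène and Zhang [14] and Hamadène and Hassani [13] construct Nash equilibria, which need not be subgame perfect. Without such conditions, three-player games with simultaneous moves can lack even approximate equilibria (Laraki et al. [20]). In discrete time, Simon et al. [22] obtain approximate equilibria for any number of players when the filtration is conditionally atomless.

For Markovian games, existence results in pure strategies use special structure. Examples are the supermartingale condition of Cattiaux and Lepeltier [2], and the shape conditions of De Angelis et al. [6], who also give conditions for uniqueness of threshold equilibria. Décamps et al. [7] and Christensen and Schultz [3] prove that two-player wars of attrition for a time-homogeneous linear diffusion have randomised Markov-perfect equilibria, and [7] shows that pure ones may not exist. We know of no earlier theorem giving a pure equilibrium, or uniqueness among all subgame-perfect equilibria, for a generic class of smooth unordered payoffs in continuous time.

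Section 2 formulates the game, studies the single-player problem, and proves existence and then uniqueness. It ends with examples which explain the hypotheses. Section 3 treats the spider game in which the players share the vertex, where we obtain a weaker density statement, and then the linear payoffs of [15].

## 2 The $N$-player game with a deadline

### 2.1 Game formulation

Fix $N\ge2$ and $T\in(0,\infty)$. The process $Y$, with state space $E$, is one of the following.

- **Case I.** $E=\mathbb R^d$ with $d\geq 1$, and $Y$ has generator $\frac12\operatorname{tr}(a\nabla^2)+b\cdot\nabla$. The matrix $a$ is uniformly elliptic, and $a,b$ and all their derivatives are bounded.
- **Case II.** $E$ consists of $N$ rays joined at a vertex $0$, and $Y$ is a spider Brownian motion with positive ray probabilities. We write $|y|$ for the distance to the vertex. On each ray the generator is $\frac12\partial_y^2$.

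Put $\mathbb X=[0,T]\times E$ and $X_t=(t,Y_t)$, and let $\mathcal L$ be the sum of $\partial_t$ and the generator. Stopping times take values in $[0,T]\cup\{\infty\}$, where $\infty$ means not stopping. We set $\inf\emptyset=\infty$ and $X_\infty=\partial$, and every function vanishes at $\partial$.

Player $i$ may stop only when $X$ is in her *territory* $K_i$. If Player $j$ is the first to stop, and does so at $x$, then Player $i$ receives $G^i_j(x)$. If nobody stops, all payoffs are zero. We write $g_i=G^i_i$.

**Assumption 1.** The sets $K_1,\dots,K_N$ are disjoint and closed in $\mathbb X$. In Case I they are compact. In Case II, $K_i$ lies in the product of $[0,T]$ and the open ray $i$.

**Assumption 2.** Each $g_i$ is continuous and of polynomial growth. For $j\ne i$, the function $G^i_j$ is $C^{1,2}$ (on $\mathbb X$ in Case I, and on ray $j$ in Case II), and $G^i_j$ and $\mathcal LG^i_j$ are of polynomial growth.

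These assumptions hold throughout Sections 2.1–2.4. The game starts at some $x_0=(t_0,y_0)$. It is played on a filtered space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, satisfying the usual conditions, on which $X$ is strong Markov. The filtration may be larger than that of $X$. For a stopping time $\theta\ge t_0$ we write $\mathbb E_\theta=\mathbb E[\,\cdot\mid\mathcal F_\theta]$, while $\mathbb E_x$ refers to the process started at $x$.

Our strategies are the time-consistent mixed strategies of Riedel and Steg [21]. Let $\Upsilon_1,\dots,\Upsilon_N$ be independent uniform variables on $(0,1)$, independent of $\mathbb F$. A *plan* for Player $i$ in the subgame starting at $\theta$ is a time
$$\tau=\inf\{t:\Lambda_t\le\Upsilon_i\}\qquad\text{with}\qquad X_\tau\in K_i\cup\{\partial\}.$$
Here $\Lambda$ is adapted, right-continuous, non-increasing and $[0,1]$-valued, and equals $1$ before $\theta$. Any other way of randomising over stopping times is equivalent to a plan, through its conditional survival function.

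A *strategy* specifies a plan $\tau_i^\theta$ for every $\theta$, subject to the consistency condition
$$\Lambda^\theta_t=\Lambda^\theta_{\theta'-}\,\Lambda_t^{\theta'}\qquad\text{for }\theta\le\theta'\le t.$$
The payoff to Player $i$ in the subgame is
$$P^i_\theta(\tau_1,\dots,\tau_N)=\mathbb E_\theta\Big[\sum_jG^i_j(X_{\tau_j})\,\mathbb I_{\{\tau_j<\min_{k\ne j}\tau_k\}}\Big].$$

**Definition 2.1.** A strategy profile is an *$\varepsilon$-SPNE* if
$$P^i_\theta(\tau,\tau^\theta_{-i})\le P^i_\theta(\tau_i^\theta,\tau_{-i}^\theta)+\varepsilon\quad\text{a.s.}$$
for every $i$, every $\theta$ and every plan $\tau$ of Player $i$ in that subgame. An *SPNE* is a $0$-SPNE.

Given closed sets $S_i\subset K_i$, put
$$H_i^\theta=\inf\{t\ge\theta:X_t\in S_i\},\qquad H_i^{\theta+}=\inf\{t>\theta:X_t\in S_i\}.$$
We omit $\theta$ when it is the starting time. The family $(H_i^\theta)_\theta$ is a pure Markov strategy.

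**Definition 2.2.** The game is *determinate* if there are closed sets $S_i\subset K_i$ such that, for every starting point and every filtration as above:

1. the strategies $(H_i^\theta)_\theta$ form an SPNE;
2. every SPNE satisfies $\tau_i^\theta\in\{H_i^\theta,H_i^{\theta+}\}$ a.s., for all $i$ and $\theta$.

The two times in the second condition differ only if the subgame starts at a point of $S_i$ from which $X$ does not return to $S_i$ at once. Even a single player can be indifferent at such a point, for example at the last instant of an interval on which stopping is optimal. In a determinate game started outside the territories, all SPNE give the same stopping times.

We measure the distance between stopping times with a weighted clock. Only the values of $G^i_j$ on $K_j$ matter. So for $j\ne i$ we may assume that $G^i_j$ has compact support in Case I, and that it vanishes near the vertex and off ray $j$ in Case II. Put
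$$\psi(t,y)=e^{c(T-t)}(1+|y|^2)^n,$$
with $n=0$ in Case I. Choose $n$ so that a multiple of $\psi$ bounds $|g_i|$ on $K_i$, and bounds $|G^i_j|$ and $|\mathcal LG^i_j|$ for $j\ne i$. Then choose $c$ so that $-\mathcal L\psi\ge\psi\geq1$. Define
$$\kappa_t=\int_{t_0}^t(-\mathcal L\psi)(X_s)\,ds\quad(t\le T),\qquad\kappa_\infty=\kappa_T+\psi(X_T).$$
Then $\psi(X_t)+\kappa_t$ is a martingale. For $\tau,\tau'\ge\theta$, set
$$D_\theta(\tau,\tau')=\mathbb E_\theta|\kappa_\tau-\kappa_{\tau'}|=\mathbb E_\theta[\psi(X_{\tau\wedge\tau'})-\psi(X_{\tau\vee\tau'})].$$
Dynkin's formula gives
$$\big|\mathbb E_\theta[G^j_i(X_\tau)-G^j_i(X_{\tau'})]\big|\le C\,D_\theta(\tau,\tau'),\qquad j\ne i.\tag{1}$$
Here and below, $C$ is a finite constant which may change from line to line.

### 2.2 An optimal stopping problem for Player $i$

In this section Player $i$ is alone, and we write $K=K_i$. A *reward* is a continuous function $f$ on $K$ with $\|f\|:=\sup_K|f|/\psi<\infty$. Define
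$$Rf(x)=\sup_\tau\mathbb E_x[f(X_\tau)],\qquad S(f)=\{x\in K:Rf(x)=f(x)\},$$
where the supremum is over stopping times with $X_\tau\in K\cup\{\partial\}$. The map $R$ is convex, $Rf\ge0$, and $|Rf-Rf'|\le\|f-f'\|\psi$.

We use two standard facts about upper semicontinuous rewards (El Karoui [9, Chapter 2], El Karoui et al. [10]). They apply here once the points outside $K$ are given the reward $-C\psi$ with $C$ large.

- The process $Rf(X_t)$ is a strong supermartingale: it satisfies the optional sampling inequality.
- The entry time $H^\theta$ of $S(f)$ is optimal: $Rf(X_\theta)=\mathbb E_\theta[f(X_{H^\theta})]$.

Both hold in any filtration in which $X$ is strong Markov, so they also cover randomised plans.

**Lemma 2.3.** *The set $\{(f,x):x\in S(f)\}$ is closed. In particular $S(f)$ is closed, and its entry time is a lower semicontinuous function of $f$ and the path.*

*Proof.* For $x=(t,y)$ let $\hat Rf(x)=\sup_{t<q\le T}\mathbb E_x[Rf(X_q)]$, with $\hat Rf=0$ at $t=T$. This is lower semicontinuous in $x$ by the strong Feller property of $Y$. It satisfies the same Lipschitz bound in $f$ as $R$ does, and $\hat Rf\le Rf$.

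By the zero-one law, a stopping time of $X$ either equals $t$ a.s. or exceeds $t$ a.s. In the second case
$$\mathbb E_x[f(X_\tau)]=\lim_{q\downarrow t}\mathbb E_x[f(X_\tau);\tau\ge q]\le\hat Rf(x).$$
Thus $Rf=\max(f,\hat Rf)$ on $K$, and $Rf=\hat Rf$ elsewhere. Hence $S(f)=\{x\in K:\hat Rf(x)\le f(x)\}$, and the assertions follow. ∎

Call a Borel function $u$ with $|u|\le C\psi$ *harmonic off* a closed set $F$ if $u(x)=\mathbb E_x[u(X_{H_F})]$ for all $x$, where $H_F$ is the entry time of $F$. Away from $F$ and the vertex, such a function is smooth, solves $\mathcal Lu=0$, and vanishes at time $T$. The function $Rf$ is harmonic off $K$.

**Lemma 2.4.** *Let $F$ and $F'$ be disjoint closed sets. Suppose either that $F'$ is compact (and lies in one open ray in Case II), or that $F'=K_i$ and $F=\bigcup_{j\ne i}K_j$. Then there are a compact set $\Gamma$ and a kernel $k$ on $\mathbb X\times\Gamma$ such that:*

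*(a) $u(x)=\int_\Gamma k(x,z)u(z)\,dz$ for all $x\in F'$ and all $u$ harmonic off $F$;*

*(b) $k(x,z)=0$ unless the time coordinate of $z$ exceeds that of $x$;*

*(c) $k$ is smooth in $x=(t,y)$ and vanishes for $x$ near the vertex, and $k$ and each of its $x$-derivatives are bounded by a multiple of $e^{-|y|}$.*

*Proof.* Choose a smooth function $\chi$ which equals $1$ near $F'$, has support disjoint from $F$, and is locally constant outside a compact set $\Gamma$ disjoint from $F'$. In Case I take its support compact. In Case II take its support in one open ray, regard that ray as part of $\mathbb R$, and use linear Brownian motion in the following calculation.

Let $p(x,z)$ be the transition density, set to zero unless $z$ is later than $x$. The function $\chi u$ vanishes at time $T$, and
$$\mathcal L(\chi u)=u\,\mathcal L\chi+\nabla\chi\cdot a\nabla u$$
is supported in $\Gamma$. For $x\in F'$, Dynkin's formula and integration by parts in space give
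$$u(x)=-\int p(x,z)\,\mathcal L(\chi u)(z)\,dz=\int_\Gamma\big[\operatorname{div}_z(p\,a\nabla\chi)-p\,\mathcal L\chi\big]\,u(z)\,dz .$$
Off the diagonal, $p$ is smooth and all its derivatives satisfy Gaussian bounds (Friedman [12]). Define $k$ by multiplying the bracket by a cutoff in $x$ which equals $1$ on $F'$ and is supported in $\{\chi=1\}\setminus\Gamma$. ∎

Let $m(dx)=e^{-|y|}\,dt\,dy$. For compact $F'$ as in the lemma, and non-negative $u$ harmonic off $F$, we obtain
$$\sup_{F'}u\le C\int u\,dm,\tag{2}$$
with $C$ independent of $u$.

We next ask how much the player loses by departing from $H^\theta$. For a plan $\tau\ge\theta$ and $s>0$, define
$$\ell_\theta(\tau)=Rf(X_\theta)-\mathbb E_\theta[f(X_\tau)],\qquad u_s=R(f+s\psi)+R(f-s\psi)-2Rf .$$
Both are non-negative.

**Definition 2.5.** The reward $f$ is *firm* if there is a constant $C$ such that $\int u_s\,dm\le Cs^2$ for all $s>0$.

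**Lemma 2.6.** *For every reward $f$, the reward $f+\zeta\psi$ is firm for Lebesgue-almost every $\zeta\in\mathbb R$.*

*Proof.* The function $\zeta\mapsto\int R(f+\zeta\psi)\,dm$ is finite and convex, so it has a second-order expansion at almost every point. This gives the bound for small $s$. For the remaining $s$, use $u_s\le2s\psi$. ∎

**Proposition 2.7.** *Suppose that $f$ is firm.*

*(a) Let $F'$ be compact and disjoint from $K$, and contained in one open ray in Case II. There is a constant $C$ such that, for all $\theta$ and all plans $\tau\geq\theta$,*
$$D_\theta(\tau,H^\theta)^2\le C\,\ell_\theta(\tau)\qquad\text{on }\{X_\theta\in F'\}.$$

*(b) If $\ell_\theta(\tau)=0$, then $\tau\in\{H^\theta,H^{\theta+}\}$ a.s.*

*Proof.* Write $H=H^\theta$. Use the time $\tau\wedge H$ in the problem with reward $f+s\psi$, and the time $\tau\vee H$ in the problem with reward $f-s\psi$. Adding the two inequalities gives
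$$R(f+s\psi)(X_\theta)+R(f-s\psi)(X_\theta)\ge\mathbb E_\theta[f(X_\tau)+f(X_H)]+sD_\theta(\tau,H).$$
That is,
$$sD_\theta(\tau,H)\le\ell_\theta(\tau)+u_s(X_\theta).\tag{3}$$

For (a), note that $u_s$ is harmonic off $K$. By (2) and firmness, $u_s\le Cs^2$ on $F'$. Optimising (3) over rational $s$ proves the claim.

For (b), we may condition on $\Upsilon_i$ and assume that $\tau$ is an ordinary stopping time. Zero loss implies that $X_\tau\in S(f)\cup\{\partial\}$, and that $Rf(X)$ is a martingale on $[\theta,\tau]$. By convexity $u_s/s$ decreases as $s\downarrow0$, and by firmness its limit is zero almost everywhere. Since $Y_q$ has a density for $q>t_0$, there is a countable dense set of times $q$ for which $u_s(X_q)/s\to0$ a.s.

Fix such a $q$. On $\{\theta\le q\le\tau\}$ the time $\tau$ has zero loss from time $q$, so (3) gives $\tau=H^q$. Letting $q$ decrease to $\theta$ shows that $X$ does not visit $S(f)$ during $(\theta,\tau)$. Hence $\tau=H^{\theta+}$ on $\{\tau>\theta\}$, while $\tau=H^\theta$ on $\{\tau=\theta\}$. ∎

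### 2.3 Existence of a subgame-perfect Nash equilibrium

Let $f=(f_1,\dots,f_N)$, where $f_i$ is a reward on $K_i$. Write $R_if_i$, $S_i$ and $H_i$ for the value function, stopping set and entry time of the $i$th single-player problem. Put $H_{-i}=\min_{j\ne i}H_j$, and define
$$A_if(x)=\sum_{j\ne i}\mathbb E_x\big[(G^i_j-R_if_i)(X_{H_j});\ H_j=H_{-i}<\infty\big].\tag{4}$$
This depends on the payoffs $G^i_j$ with $j\neq i$, but not on $g=(g_1,\dots,g_N)$.

**Theorem 2.8 (Verification theorem).** *Suppose that*
$$g_i=f_i+A_if\quad\text{on }K_i,\qquad i=1,\dots,N.\tag{5}$$
*Then the entry times of $S_1,\dots,S_N$ form an SPNE. The payoff to Player $i$ is $V^i=R_if_i+A_if$.*

*Proof.* By the strong Markov property, $A_if(X)$ is a martingale from $\theta$ until $H^\theta_{-i}$. Hence $V^i(X)$ is a supermartingale until $H^\theta_{-i}$, and a martingale until $H_i^\theta\wedge H^\theta_{-i}$.

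By (5), $V^i\ge g_i$ on $K_i$, with equality on $S_i$. By (4), $V^i=G^i_j$ on $S_j$ for $j\ne i$. So every plan $\tau$ satisfies
$$P^i_\theta\big(\tau,(H^\theta_j)_{j\ne i}\big)\le\mathbb E_\theta\big[V^i(X_{\tau\wedge H^\theta_{-i}})\big]\le V^i(X_\theta),$$
with equality throughout for $\tau=H_i^\theta$. ∎

Call $g$ *regular* if (5) holds for some $f$ whose components are all firm. We now show that almost every $g$ is regular.

Apply Lemma 2.4 with $F'=K_i$ and $F=\bigcup_{j\ne i}K_j$, to obtain $\Gamma_i$ and $k_i$. On an auxiliary probability space with measure $\mathbf P$, take standard normal variables $\zeta_i$ and space-time white noises $W_i$ on $\Gamma_i$, all independent. Define
$$\Phi_i=\zeta_i\psi+\Xi_i,\qquad\Xi_i(x)=\int_{\Gamma_i}k_i(x,z)\,W_i(dz).\tag{6}$$
By Lemma 2.4(c), $\Xi_i$ is a Gaussian element of every $L^2$-Sobolev space. It is therefore smooth and bounded, with bounded derivatives. The law of $\Phi$ depends only on the process, the territories and $\psi$.

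**Theorem 2.9.** *For every $g$ with $|g_i|\le C\psi$ and every $\delta>0$, the payoffs $g+\delta\Phi$ are regular $\mathbf P$-almost surely.*

*Proof.* We use $f=g+\delta\Phi$ as the vector of single-player rewards. By Lemma 2.6 and Fubini's theorem, each $f_i$ is firm $\mathbf P$-a.s. We shall find a measure $\mathbf Q\ll\mathbf P$ under which $f+Af$ has the law that $g+\delta\Phi$ has under $\mathbf P$.

For $0\le r\le T$, let $\mathcal H_r$ be generated by $\zeta$ and by the restrictions of the $W_i$ to times in $[T-r,T]$. In this filtration, $W$ is the noise of a cylindrical Wiener process. By Lemma 2.4(b), the restriction of $f$ to times in $[T-r,T]$ is $\mathcal H_r$-measurable.

By (4), $A_if(t,y)$ depends only on the restriction of $f$ to $[t,T]$. By Lemma 2.3, it is jointly measurable in that restriction and in $(t,y)$. Hence
$$h_i(z)=\delta^{-1}A_if(z),\qquad z\in\Gamma_i,$$
is progressively measurable in reversed time. Since $\Gamma_i$ is compact and $R_if_i\le\|f_i\|\psi$, we have
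$$\sup_{\Gamma_i}|h_i|\le C\big(1+|\zeta_i|+\sup|\Xi_i|\big).$$

By Fernique's theorem, the square of the right-hand side has a finite exponential moment. So Novikov's condition holds on each interval of a sufficiently fine partition of $[0,T]$. As in [17, Corollary 3.5.14], it follows that
$$\frac{d\mathbf Q}{d\mathbf P}=\exp\Big(-\sum_i\int_{\Gamma_i}h_i\,dW_i-\frac12\sum_i\int_{\Gamma_i}h_i^2\,dz\Big)$$
defines a probability measure which agrees with $\mathbf P$ on $\mathcal H_0$. The stochastic integrals are Itô integrals in the filtration $(\mathcal H_r)$.

By Girsanov's theorem [4, Theorem 10.14], under $\mathbf Q$ the fields $\tilde W_i(dz)=W_i(dz)+h_i(z)\,dz$ are independent white noises, independent of $\zeta$. Let $\tilde\Phi$ be given by (6) with $\tilde W$ in place of $W$. Its law under $\mathbf Q$ is the law of $\Phi$ under $\mathbf P$.

The function $A_if$ is harmonic off $\bigcup_{j\ne i}K_j$. Thus Lemma 2.4(a) gives, on $K_i$,
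$$g_i+\delta\tilde\Phi_i=f_i+\int_{\Gamma_i}k_i(\cdot,z)\,A_if(z)\,dz=f_i+A_if .$$
Since $f$ is firm $\mathbf Q$-a.s., the payoffs $g+\delta\tilde\Phi$ are regular $\mathbf Q$-a.s.

Finally, take the auxiliary space to be standard Borel, and choose a Borel set of $\mathbf Q$-measure one on which the last statement holds. Its image under $\tilde\Phi$ in $C(\mathbb X)^N$ is analytic, and hence universally measurable. This image has full measure for the law of $\Phi$, which proves the theorem. ∎

### 2.4 Uniqueness of the subgame-perfect Nash equilibrium

We now compare an arbitrary equilibrium with the one in Theorem 2.8. Firmness is required only of the latter.

**Proposition 2.10.** *Suppose that $g$ is regular. Then the game is determinate. Moreover, for each starting point $x_0\notin\bigcup_iK_i$ there is a constant $C$ such that, for $\varepsilon\le1$, every $\varepsilon$-SPNE gives each Player $i$ a payoff within $C\sqrt\varepsilon$ of $V^i(x_0)$.*

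*Proof.* Let $f$ be firm and satisfy (5). Choose open subsets $O_i,U_i$ of $\mathbb X$, with compact boundaries, such that
$$K_i\subset O_i\subset\bar O_i\subset U_i$$
and the sets $\bar U_i$ are disjoint. In Case II, take $\bar U_i$ within the open ray $i$. Put $O=\bigcup_iO_i$ and $U=\bigcup_iU_i$. If $x_0$ is outside the territories, arrange that $x_0\notin U$.

Fix an $\varepsilon$-SPNE. Let $J^i_\theta$ be its payoff to Player $i$ in the subgame starting at $\theta$, with $J^i_\infty=0$, and put
$$\Delta_\theta=\max_i|J^i_\theta-V^i(X_\theta)|.$$
Let $\lambda>0$, to be chosen later. Let $M$ be the least non-negative constant such that, for every stopping time $\beta$,
$$\Delta_\beta\le Me^{-\lambda\beta}\quad\text{a.s. on }\{X_\beta\in\partial U\}.$$
It is finite because $\Delta_\beta\le C\psi(X_\beta)$ and $\partial U$ is compact. The constants in Steps 1 and 2 do not depend on $\lambda$, on $\varepsilon$, or on the equilibrium.

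*Step 1: the response of the active player.* Let $\alpha$ be a stopping time, and work on the event $\{X_\alpha\in U_i\}$. Let $\beta$ be the next exit time from $U_i$. Before $\beta$, only Player $i$ can stop. Write
$$\tau=\tau_i^\alpha,\qquad H=H_i^\alpha,\qquad\Theta=Me^{-\lambda\alpha},$$
so that $\Delta_\beta\le\Theta$.

Suppose that Player $i$ uses a plan $\sigma$ before $\beta$ and then reverts to her equilibrium strategy. By consistency, her payoff is
$$\Pi(\sigma)=\mathbb E_\alpha\big[g_i(X_\sigma)\mathbb I_{\{\sigma<\beta\}}+J^i_\beta\,\mathbb I_{\{\sigma\ge\beta\}}\big].$$
In particular $J^i_\alpha=\Pi(\tau)$, and the equilibrium property gives
$$\Pi(H)\le\Pi(\tau)+\varepsilon.\tag{7}$$

Define $\Pi^0$ in the same way as $\Pi$, with $V^i(X_\beta)$ in place of $J^i_\beta$. Let $\tilde\tau$ equal $\tau$ on $\{\tau<\beta\}$, and $H_i^\beta$ otherwise. The process $A_if(X)$ is a martingale on $[\alpha,\beta]$, so (5) yields
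$$\Pi^0(\tau)=A_if(X_\alpha)+\mathbb E_\alpha[f_i(X_{\tilde\tau})]=V^i(X_\alpha)-\ell_\alpha(\tilde\tau),$$
where $\ell$ is the loss for the reward $f_i$. Similarly $\Pi^0(H)=V^i(X_\alpha)$.

Let $B$ be the event that exactly one of $\tau$ and $H$ is less than $\beta$. By (7),
$$\ell_\alpha(\tilde\tau)=\Pi^0(H)-\Pi^0(\tau)\le\varepsilon+\Theta\,\mathbb P_\alpha(B).\tag{8}$$

Put $D=D_\alpha(\tilde\tau,H)$. On $B$, one of $\tilde\tau$ and $H$ is less than $\beta$, and the other equals $H_i^\beta$. If $\beta=\infty$, then $|\kappa_{\tilde\tau}-\kappa_H|\ge1$. If $\beta\le T$, then $|\kappa_{\tilde\tau}-\kappa_H|\ge(H_i^\beta-\beta)\wedge1$. The conditional expectation of this last quantity at time $\beta$ is bounded below by a positive constant, because $\partial U_i$ is at a positive distance from $K_i$. Therefore
$$\mathbb P_\alpha(B)\le CD.\tag{9}$$

On $\{X_\alpha\in\partial O_i\}$, Proposition 2.7(a) with (8) and (9) gives $D^2\le C(\varepsilon+\Theta D)$. Hence
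$$D\le C(\Theta+\sqrt\varepsilon).\tag{10}$$

*Step 2: the effect on the payoffs.* We remain on $\{X_\alpha\in\partial O_i\}$. For Player $i$, (8) gives
$$|J^i_\alpha-V^i(X_\alpha)|\le\Theta+\ell_\alpha(\tilde\tau)\le2\Theta+\varepsilon.$$
For $j\ne i$, the payoff $J^j_\alpha$ is within $\Theta$ of
$$\mathbb E_\alpha\big[G^j_i(X_{\tau\wedge\beta})+(V^j-G^j_i)(X_\beta)\,\mathbb I_{\{\tau\ge\beta\}}\big].$$
The same expression with $H$ in place of $\tau$ equals $V^j(X_\alpha)$. The function $V^j-G^j_i$ is bounded on $\partial U_i$, and $D_\alpha(\tau\wedge\beta,H\wedge\beta)\le D$. So by (1) and (9), the two expressions differ by at most $CD$. With (10), this gives a constant $C_1$ such that
$$\Delta_\alpha\le C_1\big(Me^{-\lambda\alpha}+\sqrt\varepsilon\big)\qquad\text{on }\{X_\alpha\in\partial O\}.\tag{11}$$

*Step 3: the delay between territories.* Let $\theta$ be a stopping time, work on $\{X_\theta\notin U\}$, and let $\alpha$ be the next entry time of $\bar O$. Nobody can stop before $\alpha$, and $X_\alpha\in\partial O$ if $\alpha$ is finite. So (11) gives
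$$\Delta_\theta\le\mathbb E_\theta[\Delta_\alpha]\le C_1Me^{-\lambda\theta}\,\mathbb E_\theta\big[e^{-\lambda(\alpha-\theta)}\big]+C_1\sqrt\varepsilon.\tag{12}$$
The set $\partial U$ is at a positive distance from $\bar O$. We can therefore fix $\lambda$ so large that $C_1\mathbb E_\theta[e^{-\lambda(\alpha-\theta)}]\le\frac12$ whenever $X_\theta\in\partial U$. The definition of $M$ then gives
$$M\le\tfrac12M+C_1e^{\lambda T}\sqrt\varepsilon .$$
Thus $M\le2C_1e^{\lambda T}\sqrt\varepsilon$. Taking $\theta=t_0$ in (12) proves the estimate on the payoffs.

*Step 4: exact equilibria.* If $\varepsilon=0$, then $M=0$. By (8), $\ell_\alpha(\tilde\tau)=0$ whenever $X_\alpha\in U_i$, and Proposition 2.7(b) gives $\tilde\tau\in\{H_i^\alpha,H_i^{\alpha+}\}$.

Given any $\theta$, consider the successive times $\alpha_1\le\beta_1\le\alpha_2\le\cdots$ at which $X$ enters $\bar O_i$ and then leaves $U_i$, starting from $\theta$. By path continuity, only finitely many of them are finite. Player $i$ can stop only during the intervals $[\alpha_k,\beta_k)$. If she has not stopped before $\alpha_k$, then by consistency she follows the plan $\tau_i^{\alpha_k}$.

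If $\alpha_k>\theta$, then $X_{\alpha_k}\notin S_i$, so $H_i^{\alpha_k}=H_i^{\alpha_k+}$. It follows that she stops at the first visit to $S_i$, except that she may ignore a visit at time $\theta$ itself. Together with Theorem 2.8, this shows that the game is determinate. ∎

Combining Theorem 2.9 with Proposition 2.10 gives the main result.

**Theorem 2.11.** *Suppose that Assumptions 1 and 2 hold. Let $\Phi$ be given by (6), and let $\delta>0$. Then, for almost every realisation of $\Phi$, the game with stoppers' payoffs $g_i+\delta\Phi_i$ has the following properties.*

1. *There are closed sets $S_i\subset K_i$ whose entry times form an SPNE from every starting point.*
2. *Every SPNE in randomised, history-dependent strategies satisfies $\tau_i^\theta\in\{H_i^\theta,H_i^{\theta+}\}$ a.s., for all $i$ and $\theta$.*
3. *For each starting point outside the territories there is a constant $C$, depending also on the realisation, such that every $\varepsilon$-SPNE with $\varepsilon\le1$ has payoffs within $C\sqrt\varepsilon$ of the equilibrium payoffs.*

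The equilibrium payoffs can be computed as in a finite game. Let $\pi\subset[0,T]$ be a finite grid containing $T$, and allow stopping only at times in $\pi$. At each such time at most one player can act. Backward induction, with any measurable rule for ties, gives a pure Markov SPNE of this restricted game.

**Corollary 2.12.** *Suppose that $g$ is regular. Suppose also that, from each point of $K_i$ before time $T$, the process a.s. enters the interior of $K_i$ immediately. Then, from any starting point outside the territories, the backward induction payoffs converge to $(V^1,\dots,V^N)$ as the mesh of $\pi$ tends to zero.*

*Proof.* Steps 1–3 use the equilibrium property only through (7), and only on $\{X_\alpha\in\partial O_i\}$. We show that the backward induction profile satisfies this inequality with an $\varepsilon$ that tends to zero.

Let $H^\pi$ be the first time in $\pi$, not earlier than $H$, at which $X\in K_i$. This is allowed in the restricted game, so $\Pi(H^\pi)\le\Pi(\tau)$. Let $B^\pi$ be the event that $H^\pi=\infty$ or that $X$ leaves $U_i$ during $[H,H^\pi]$. Then $|\Pi(H)-\Pi(H^\pi)|\le v_\pi(X_\alpha)$, where
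$$v_\pi(x)=\mathbb E_x\Big[|g_i(X_H)-g_i(X_{H^\pi})|+C\,\mathbb I_{B^\pi}\sup_{t\ge H}\psi(X_t);\ H<\infty\Big].$$

The hypothesis on $K_i$, and the fact that $T\in\pi$, imply that $H^\pi\to H$ a.s. So $v_\pi\to0$ pointwise, by dominated convergence. The functions $v_\pi$ are harmonic off $K_i$ and bounded by $C\psi$. By (2), the convergence is uniform on $\partial O_i$. ∎

### 2.5 An example with two strict equilibria

The perturbation in Theorem 2.11 cannot be omitted, even when there are no ties to break.

Let $Y$ be linear Brownian motion, with $K_1=[0,T]\times\{-1\}$ and $K_2=[0,T]\times\{1\}$. Let $\phi(t)$ be the probability that a Brownian motion started at $0$ reaches $2$ within time $T-t$. This function is smooth and strictly decreasing, and $\phi(T)=0$. Take
$$g_1=g_2=\tfrac12\phi(t),\qquad G^1_2=G^2_1=1 .$$

If one player never stops, the other does best to stop at her first opportunity, since $\phi$ is positive and strictly decreasing before $T$. If one player stops at her first opportunity, then the other, when in her own territory, gets $\phi(t)$ by never stopping and only $\frac12\phi(t)$ by stopping. Either assignment of roles is therefore an SPNE, and all preferences before the deadline are strict.

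**Remark 2.13.** The deadline and the disjointness of the territories also matter.

On an infinite horizon, take the same two points as territories, with $G^1_2=G^2_1=e^{3-t/2}$. Waiting for the opponent is worth $e^{1-t/2}$. So both assignments of roles are SPNE whenever each $g_i$ is positive, decreasing and at most $2e^{-t/2}$.

For overlapping territories, let $K_1=K_2=\{T\}\times[-1,1]$, with $g_i=1$ and $G^1_2=G^2_1=2$. Suppose that a player who stops receives $g_i$ even if the other stops too. Either player may be the one who stops, and this remains so under all uniformly small perturbations.

## 3 The spider game with a shared vertex

### 3.1 Game formulation and a density theorem

Consider Case II, but now let Player $i$ stop anywhere on the closed ray $i$. If several players stop together at the vertex, each of them receives her own payoff $g_i$, as in the two-player game of [15]. Every other Player $i$ receives $G^i_j$, where $j$ is the stopper with the smallest index.

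Assumption 1 now fails. If stopping at the vertex carries a penalty, we can recover it by a perturbation which is uniformly small, though its derivatives are not.

**Theorem 3.1.** *Suppose that Assumption 2 holds, with payoffs continuous up to the vertex. Suppose also that*
$$g_i(t,0)\le G^i_j(t,0)\quad(j\ne i,\ 0\le t\le T),\qquad g_i(T,0)\le0 .$$
*Then for each $\eta>0$ there are smooth functions $\varphi_i$ on the rays, with $|\varphi_i|\le\eta\psi$, such that the game with stoppers' payoffs $g_i+\varphi_i$ is determinate.*

*Proof.* Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $r>0$, put
$$g_i'=g_i-\tfrac\eta2\,\vartheta(|y|/r),\qquad Z=\{(t,y):|y|<r\}.$$
At a point $(t,y)\in Z$ on her ray, Player $i$ gets $g_i(t,0)-\frac\eta2+o(1)$ by stopping. Here and below, $o(1)$ is uniform in the point as $r\downarrow0$.

Suppose instead that she waits until $Y$ reaches distance $2r$ on her ray. By Brownian scaling, the duration of this wait and the largest value of $|Y|$ during it tend to zero in probability, uniformly in the starting point. There are three possible outcomes.

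- She stops, and receives nearly $g_i(t,0)$.
- Another Player $j$ stops first, and she receives nearly $G^i_j(t,0)\ge g_i(t,0)$.
- The deadline comes first, and she receives $0\ge g_i(T,0)$, with $t$ close to $T$.

Polynomial growth gives uniform integrability. So waiting is worth at least $g_i(t,0)-o(1)$, whatever the others do. Fix $r$ so that waiting is better by at least $\eta/4$ throughout $Z$. Then fix $\eta'\in(0,\eta/2)$ so small that waiting remains strictly better after any further perturbation bounded by $\eta'\psi$.

Apply Theorem 2.11 to $g'$ and to the restricted territories on which $|y|\ge r$. For small $\delta$, the event that $|\delta\Phi_i|\le\eta'\psi$ for all $i$ has positive probability. Choose a realisation in this event for which the restricted game is determinate.

The SPNE of the restricted game is an SPNE of the full game. Indeed, in any deviation a stop in $Z$ may be replaced by the waiting rule without loss, and the result is a deviation in the restricted game.

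Conversely, consider an SPNE of the full game. A subgame which starts in $Z$ a.s. does not end before $X$ leaves $Z$, since a player who ended it would gain by waiting. Thus, in such a subgame, no plan stops before that exit time. Apply this at $\theta$, and at $\theta\vee q$ for rational $q$. By consistency, no plan ever stops in $Z$. The profile is therefore an SPNE of the restricted game, and the result follows. ∎

### 3.2 An example with linear payoffs

The linear game of Hobson and Liu [15] has
$$G^i_j(t,y)=\frac{Q^i_j|y|}{1+t}-\frac{\alpha_i\delta_{ij}}{\sqrt{1+t}},$$
where $Q^i_i>0$, $Q^i_j<0$ for $j\ne i$, and $\alpha_i>0$. On the infinite horizon they prove that an SPNE exists when $\sum_jp_jQ^i_j\ge0$ for every $i$, where the $p_j$ are the ray probabilities.

These payoffs satisfy Assumption 2 and the hypotheses of Theorem 3.1 for every real matrix $Q$. Fix any $Q$, any positive $\alpha_i$ and $p_j$, and any deadline $T$.

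If stopping is allowed only where $|y|\geq r$, for some $r>0$, then Theorem 2.11 applies. Almost every perturbation of the form (6) gives a determinate game, and Corollary 2.12 computes its equilibrium payoffs from the vertex. If stopping is allowed on the whole of each closed ray, Theorem 3.1 gives determinate games arbitrarily close to the given one in the weighted uniform norm.

Both conclusions cover the parameters for which [15] finds no square-root equilibrium, and those for which it finds several. They concern perturbed games with a deadline, and do not decide existence or uniqueness for the unperturbed game on the infinite horizon.
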